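\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bX}{\bar X}
\newcommand{\sect}[1]{\par\bigskip\noindent{\bf #1}\par\nopagebreak\smallskip}
\newcommand{\subs}[2]{\par\medskip\noindent{\bf #1} {\it #2}\par\nopagebreak\smallskip}
\newcommand{\pf}[1]{\par\medskip\noindent{\bf Proof of #1.} }
\newcommand{\qed}{\hfill$\Box$\par}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

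\begin{document}
\begin{center}
{\bf\Large POLYNOMIAL-TIME PROJECTION PURSUIT\\[1mm]
OF BOUNDED DEPENDENT COMPONENTS\\[2mm]
THROUGH RELATIVE ENTROPY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip
{\it Projection pursuit seeks to write a density on $\R^d$ as a Gaussian density multiplied by ridge factors. We give polynomial-time algorithms for factors of bounded support, and we find their directions with no assumption of independence, smoothness or rapid mixing.

First, take any standardised density whose relative entropy with respect to the Gaussian is at most $\kappa$. We compute a list of polynomial size which approximates every direction whose projection is bounded by a given constant, modulo one subspace of dimension at most $\delta\kappa$.

Second, suppose that the $k$ directions of the factors are linearly independent, that each factor has polynomial mass near both ends of its support, and that the interaction matrix has bounded absolute row sums, the bound being arbitrary. We then recover $k$ and all the directions. A normal scale mixture with bounded fourth moment may replace the Gaussian component.

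Third, in the Gaussian case, if the factors are bounded above and below on an interval and have $L^1$ smoothness $s\le1$, we estimate the density from $m$ observations at the one-dimensional $L^1$ rate $k\,m^{-s/(2s+1)}$, once $m$ exceeds a polynomial in $d$. The degrees of all the polynomials depend on the constants in the hypotheses.}

\sect{1. Outline of the article}

Projection pursuit was designed to reduce density estimation in high dimension to problems on the line. This reduction is useful only if the right lines can be found. We recall the classical procedures and the available guarantees, and then describe our approach.

\subs{1.1.}{The approaches of Huber and Touboul}

Write $K(f,g)=\int f\log(f/g)$. Friedman, Stuetzle and Schroeder \cite{FSS} and Huber \cite{Huber} start from a Gaussian density $g_0$ and correct one marginal at a time, choosing its direction by means of $K$. Their aim is a product representation
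\begin{equation}\label{prod}
f(x)=g_0(x)\prod_{i=1}^k r_i(a_i^\top x).
\end{equation}
Touboul \cite{Touboul} exchanges the arguments of $K$, calls the $a_i$ the co-vectors of $f$, and concentrates on the case where they are linearly independent. He allows elliptical laws in place of the Gaussian, and proposes a test for the factorisation of $f$ into an elliptical density and a residual density.

Two obstacles remain in \cite{Touboul}. The criterion uses a $d$-dimensional kernel estimate, and the rate stated for $m$ observations is $m^{-1/(4+d)}$. Moreover, the directions are sought by simulated annealing, with no bound on the number of steps. We ask whether the co-vectors, their number and the density can be obtained from polynomially many observations in polynomial time. No statement of \cite{Touboul} is used in our proofs.

\subs{1.2.}{Approaches with polynomial guarantees}

When the projections $a_i^\top X$ are independent, the problem is independent component analysis. Frieze, Jerrum and Kannan \cite{FJK} and Nguyen and Regev \cite{NR} learn a parallelepiped from uniform observations in this way. In (\ref{prod}), however, $g_0$ couples the projections, and their cumulant tensors are no longer diagonal.

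Non-Gaussian component analysis allows dependence. Goyal and Shetty \cite{GS}, improving on \cite{TV}, find the Gaussian subspace in polynomial time for subgaussian data, under a moment gap in every non-Gaussian direction. This yields the span of the co-vectors, but neither the co-vectors nor the density.

Finally, when the co-vectors are known, (\ref{prod}) is a pairwise graphical model. Ising models with bounded absolute row sums can be learnt at any temperature \cite{VMLC,KM}, and unknown single-site laws are treated in \cite{YNL}. These methods need the coordinates to be given.

\subs{1.3.}{Proposal}

We use the relative entropy to bound the complexity of the search. A bound $K(f,g)\le\kappa$, with $g$ the Gaussian density of the same mean and covariance, gives a coupling of $X$ with a Gaussian vector whose non-linear part has squared norm at most $2\kappa$. A bounded projection cannot be linear in a Gaussian vector, so it leaves a trace in that non-linear part.

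The coupling is unknown. We only use one polynomial inequality that it implies, and this inequality is a sum of squares. A semidefinite program therefore produces a substitute for the coupling, from which random contractions extract the bounded directions approximately (Theorem \ref{T1}).

For linearly independent co-vectors, a convex program then makes a candidate accurate, a test rejects false candidates, and the search is repeated conditionally on the components already found (Theorem \ref{T2}). The density follows at the one-dimensional rate (Theorem \ref{T3}).

\begin{example}\rm
Let $Y$ have density proportional to $\exp(\frac Bk\sum_{i<j}y_iy_j)$ on $([-1,-\frac12]\cup[\frac12,1])^k$, where $B$ is any constant. Append $d-k$ independent normal coordinates and apply an unknown invertible affine map. The components are dependent and the density is discontinuous. Its support has $2^k$ connected components, so no Poincar\'e inequality holds. Corollary \ref{C2} recovers $k$ and every $Y_i$ in polynomial time, whatever the condition number of the map.
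\end{example}

\sect{2. The algorithm}

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ and $\|\cdot\|_F$ for operator and Frobenius norms, $\|\cdot\|_p$ for $L^p$ norms, and $P_L$ for the orthogonal projection on $L$. The variable $\xi$ is standard normal. The positive constants $c,C$ depend only on the fixed parameters of the statement at hand, never on $d$, $k$, $\kappa$ or the sample size. Time is counted in operations on real numbers. Singular value decompositions and convex programs of polynomial size are treated as solved exactly; inverse polynomial accuracy would suffice.

\subs{2.1.}{The model}

\begin{definition}
Let $\chi$ be a convex polynomial on $\R$ of degree $q\ge2$, and let $\sigma>0$. A vector $u$ is $(\chi,\sigma)$-thin for $X$ if $\E\chi(u^\top X)\le\E\chi(\sigma\xi)$.
\end{definition}

Since $\|\xi\|_q\to\infty$, for any $B$ and $\sigma$ there is an even $q$ such that $|u^\top X|\le B$ a.s.\ implies that $u$ is $(t^q,\sigma)$-thin.

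\begin{definition}\label{Dfac}
A random vector $X\in\R^d$ has a bounded factorisation if it is an invertible affine image of $(Y,N)$, where $Y\in[-1,1]^k$ and $N=RZ_0$. Here $Z_0$ is standard Gaussian in $\R^{d-k}$, $R\ge0$, $\E R^2=1$, and $Y,R,Z_0$ are independent.
\end{definition}

This is the factorisation of \cite{Touboul}, with a bounded residual part and a normal scale mixture as elliptical part. The coordinates of $Y$ may be dependent.

Consider in particular (\ref{prod}), with linearly independent $a_i$ and measurable $r_i\ge0$ of bounded support. Let $Y_i$ be $a_i^\top X$, rescaled affinely so that the smallest interval carrying $r_i$ becomes $[-1,1]$. Under $g_0$ we can complete $Y$ by an independent standard Gaussian vector $N$, affine in $X$. Multiplying $g_0$ by a function of $Y$ preserves this property. Hence Definition \ref{Dfac} holds with $R=1$, and the law of $Y$ is proportional to
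\begin{equation}\label{gibbs}
\exp\big(\tfrac12y^\top Jy\big)\prod_{i=1}^k\mu_i(dy_i).
\end{equation}
The interaction matrix $J$ is symmetric with zero diagonal. The probability measures $\mu_i$ on $[-1,1]$ absorb the factors $r_i$ and the one-variable terms of $g_0$.

\subs{2.2.}{Stochastic outline of the algorithm}

\noindent{\bf The routine {\sc Search}.} It receives observations of a vector $X\in\R^D$, $D\ge2$, an orthogonal projection $\hat P$ and a number $\kappa\ge1$. Its fixed parameters are $\delta,\rho\in(0,1)$ and $\chi$. Let $h_j$ be the orthonormal Hermite polynomials, and put
\[
\theta=10^{-4}\delta^3,\qquad \sigma=\theta\rho,\qquad \chi'(\sigma t)=\sum_{j<q}\gamma_jh_j(t).
\]
Note that $\gamma_1=\sigma\E\chi''(\sigma\xi)>0$. Put also
\[
\Lambda=\frac{2\max_j|\gamma_j|}{\rho\gamma_1},\qquad
\eta=\frac{\delta}{4q(5+2\Lambda)},\qquad
\lambda=\frac{2q\Lambda^2(1+\eta^{-2})}{\delta}.
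\]

\noindent 1. Let $X'=X1_{|X|\le r_0}$, where $r_0$ is a large power of $D$. Let $\hat M(u)$ be the sample mean of $\chi(u^\top X')$, and let ${\bf m}(u,v)$ be the vector of monomials of degree at most $q/2$ in $(u,v)\in\R^{2D}$. Find matrices $T_j$ of size $D\times D^j$, $1\le j<q$, with
\begin{equation}\label{norms}
\|T_1\|_F\le3\sqrt{\theta\kappa},\qquad \|T_j\|\le\Lambda,\quad\|T_j\|_F\le\Lambda\sqrt\kappa\quad(j\ge2),
\end{equation}
such that
\begin{equation}\label{sos}
\frac{\hat M(u)-\E\chi(\sigma\xi)}{\rho\gamma_1}+\theta+\theta6^{-q/2}|{\bf m}(u,v)|^2-u^\top\hat Pv-\sum_{j=1}^{q-1}u^\top T_jv^{\otimes j}
\end{equation}
is a sum of squares of degree at most $q$ plus a multiple of $|v|^2-1$. This is a semidefinite program. If it is infeasible, return an empty list.

\smallskip\noindent 2. Let $L_1$ be spanned by the right singular vectors of $T_1$ with singular value above $\delta/20$. For $j\ge2$, reshape $T_j^\top u$ into a $D\times D^{j-1}$ matrix $M_j(u)$. Let $\Pi_j$ and $\Pi_j'$ be the spectral projections, for the eigenvalues above $\lambda$, of
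\[
\sum_{l=1}^DM_j(e_l)M_j(e_l)^\top\quad\text{and}\quad\sum_{l=1}^DM_j(e_l)^\top M_j(e_l).
\]
Let $\Theta_j$ be the $D\times D$ partial trace of $\Pi_j'$ over all tensor factors but the first. Let $L_j$ be spanned by the range of $\Pi_j$ and the eigenvectors of $\Theta_j$ with eigenvalue above $\eta^2$. Put
\[
L=L_1+\dots+L_{q-1},\qquad \tilde M_j(u)=(I-\Pi_j)M_j(u)(I-\Pi_j').
\]

\noindent 3. Draw $D^{C_2}$ independent vectors $w$ of law $N(0,I/(C_1\log D))$, where $C_1$ and then $C_2$ are large constants. Let $E_w$ be spanned by the left singular vectors of the $\tilde M_j(w)$ with singular value above $3\eta$. If $\dim E_w\le4q\Lambda^2/\eta^2$, add to the list $\cL$ a $\delta/2$-net, of bounded size, of the ball of radius $2$ in $P_{L^\perp}E_w$. Return $(L,\cL)$.

\medskip\noindent{\bf Standardisation.} The remaining routines concern Definition \ref{Dfac} and use the constants $B,\alpha$ of Section 3.2.1. Put $D=d+1$. Every use of data takes a fresh batch of $n$ observations, where $n$ is a large power of $D$. A first batch gives the empirical second moment matrix $\hat\Sigma$ of $(1,X)$, and we work with $\bX=\hat\Sigma^{-1/2}(1,X)$. For a batch $\bX_1,\dots,\bX_n$ and for $h>0$, put
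\[
\cK=\{u:\ |u|\le2,\ \max_l|u^\top\bX_l|\le1\},\qquad \omega_h(t)=\min\{1,(t-1+h)_+/h\}.
\]

\noindent{\bf The routine {\sc Refine}$(u')$.} Take $h=1/(2B)$. On one batch, compute the means $\hat\pi_\pm$ of $\omega_h(\pm u'^\top\bX)$, and discard $u'$ if one of them vanishes. Put
\[
\zeta=\frac{\omega_h(u'^\top\bX)}{\hat\pi_+}-\frac{\omega_h(-u'^\top\bX)}{\hat\pi_-}.
\]
On a second batch, return a maximiser over $u\in\cK$ of the sample mean of $\zeta\,u^\top\bX$.

\medskip\noindent{\bf The routine {\sc Test}$(u)$.} Take $h=h_0D^{-2}$, where $h_0$ is a small constant, and $\pi_0=(h/2)^\alpha/(2B)$. Let $\hat\pi_\pm$ and $\hat G_\pm$ be the sample means of $\omega_h(\pm u^\top\bX)$ and $\omega_h(\pm u^\top\bX)\bX\bX^\top$. Accept if, for both signs, $\hat\pi_\pm\ge\pi_0/2$ and the second smallest eigenvalue of $\hat G_\pm$ is at least $\hat\pi_\pm/(4B)$.

\medskip\noindent{\bf The main loop.} Let $a_0$ be the known vector with $a_0^\top\bX=1$. Start with an empty store. A pass consists of the following operations.
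\begin{itemize}
\item Let $\hat P$ project on the orthogonal complement of $a_0$ and the stored vectors. Run {\sc Search} on $\bX$ for each $\kappa\in\{2B,4B,\dots,2Bd\}$, with the parameters fixed in the proof of Theorem \ref{T2}.
\item For each output $(L,\cL)$ and each $z\in\cL$, find $u'\in\cK$ with $|P_{L^\perp}\hat Pu'-z|\le2\delta$, if there is one. Let $u$ be the output of {\sc Refine}$(u')$.
\item If {\sc Test} accepts $u$, compute {\sc Refine}$(u)$. Store the result unless it lies, up to sign, within $(8B)^{-1/2}$ of a stored vector.
\end{itemize}
Stop after the first pass which stores nothing, or after $d+1$ passes. Finally, apply {\sc Refine} to all stored vectors with two common batches of size $\lfloor m/4\rfloor$, where $m$ is the total sample size.

\sect{3. Results}

\subs{3.1.}{The search under a relative entropy bound}

In this subsection $X$ has a density $f$ on $\R^d$, $d\ge2$, with mean $0$ and covariance $I$, and $g$ is the standard Gaussian density.

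\begin{theorem}\label{T1}
For every $\delta\in(0,1)$ there is $\sigma>0$ such that, for every convex polynomial $\chi$ of degree at least $2$, the following holds with $C=C(\delta,\chi)$. Given $\kappa\ge\max\{1,K(f,g)\}$ and $d^C$ observations, one can compute in time $d^{O(C)}$ a subspace $L$ and a list $\cL$ such that, with probability at least $1-d^{-10}$,
\[
\dim L\le\delta\kappa\qquad\text{and}\qquad\min_{z\in\cL}|P_{L^\perp}u-z|\le\delta
\]
for every $(\chi,\sigma)$-thin unit vector $u$.
\end{theorem}

No other hypothesis is made on $f$. The subspace $L$ cannot be omitted (Appendix C.2), but it is too small to hide many of the co-vectors of a product representation. The next statement allows $k>d$.

\begin{corollary}\label{C1}
Fix $B\ge3$ and $\varepsilon\in(0,1)$. Suppose that $f$ has the form (\ref{prod}), with unit vectors satisfying $\sum_ia_ia_i^\top\preceq BI$ and with measurable factors $0\le r_i\le B1_{[-B,B]}$. With polynomial time and sample size, one can compute a list which, with probability at least $0.99$, contains a point within $\varepsilon$ of $a_i$ for at least $(1-\varepsilon)k$ indices $i$.
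\end{corollary}

\subs{3.2.}{Estimation of all the co-vectors}
\subs{3.2.1.}{Hypotheses}

Let $X$ have a bounded factorisation, and write $Y_{-i}=(Y_j)_{j\ne i}$. We assume that, for known constants $B,\alpha\ge1$:

\smallskip
\noindent$(H1)$ almost surely, $\PP(Y_i\in\cdot\mid Y_{-i})\ge B^{-1}\PP(Y_i\in\cdot)$ for every $i$;\\
$(H2)$ $\PP(Y_i\ge1-t)\ge t^\alpha/B$ and $\PP(Y_i\le-1+t)\ge t^\alpha/B$ for all $i$ and $0<t\le1$;\\
$(H3)$ $\Cov(Y)\succeq I/B$;\\
$(H4)$ $\E R^4\le B$.

\smallskip
The law of $Y$ may be singular, and $\Cov(Y)$ may have eigenvalues of order $k$. The integer $k$, the affine map, and the laws of $Y$ and $R$ are unknown.

\subs{3.2.2.}{Convergence and stopping rule}

\begin{theorem}\label{T2}
Assume $(H1)$--$(H4)$. There is $C=C(B,\alpha)$ such that, for $m\ge(d+1)^C$, the main loop runs in time polynomial in $m$ and has the following property with probability at least $0.99$. It stops with exactly $k$ vectors, and the corresponding affine forms $\hat\ell_1,\dots,\hat\ell_k$ on $\R^d$ satisfy, up to order and signs,
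\[
\max_i\|\hat\ell_i(X)-Y_i\|_2\le Cd\Big(\frac{d\log m}{m}\Big)^{1/\alpha}.
\]
\end{theorem}

\begin{corollary}\label{C2}
Let $f$ have the form (\ref{prod}), with linearly independent co-vectors and factors of bounded support. Suppose that, in (\ref{gibbs}), $\max_i\sum_j|J_{ij}|\le B$ and each $\mu_i$ gives mass at least $t^\alpha/B$ to both $[1-t,1]$ and $[-1,-1+t]$, for $0<t\le1$. Then the conclusion of Theorem \ref{T2} holds, the algorithm being run with a larger constant in place of $B$.
\end{corollary}

\subs{3.3.}{Estimation of $f$}

\begin{theorem}\label{T3}
Let $f$ have the form (\ref{prod}), with $k\ge1$ linearly independent co-vectors and factors of bounded support. Fix $B\ge2$ and $0<s\le1$. Suppose that $\max_i\sum_j|J_{ij}|\le B$, and that each $\mu_i$ has a density $p_i$ on $[-1,1]$ with
\[
B^{-1}\le p_i\le B,\qquad\int_{-1}^{1-t}|p_i(y+t)-p_i(y)|\,dy\le Bt^s\quad(0<t\le1).
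\]
There is $C=C(B,s)$ such that, from $m\ge(d+1)^C$ observations, one can compute in time polynomial in $m$ the factors of a density $\hat f$ of the form (\ref{prod}), up to its normalising constant, which satisfies
\[
\int|\hat f-f|\le Ck\,m^{-s/(2s+1)}
\]
with probability at least $0.9$.
\end{theorem}

The exponent $s/(2s+1)$ is already the minimax exponent for $d=k=1$; see \cite{DG}.

\sect{4. Comparison with other methods}

Density estimation with independent components \cite{WZH,KCR} corresponds to $J=0$. Corollary \ref{C2} allows any bounded absolute row sums, which is the hypothesis used in \cite{VMLC,KM} for known coordinates. Recent sample bounds for score matching concern polynomial energies \cite{SJMVL}, whereas our laws need not have a score.

The idea that boundedness can replace independence in source separation comes from bounded component analysis \cite{Cruces,Erdogan}. Those methods optimise non-convex geometric criteria, under hypotheses on the extreme points of the support. In our model a sample of polynomial size may stay far from every vertex of the cube. To our knowledge, Theorem \ref{T2} is the first polynomial-time guarantee for this kind of dependent source, and Theorem \ref{T1} is the first for a search over directions under a relative entropy bound alone.

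Several tools are borrowed. The coupling is the one used by Talagrand \cite{Talagrand}. Random contraction combined with sums of squares, and spectral truncation, come from tensor decomposition \cite{MSS,SS}, where the input tensor is close to one of low rank; no such tensor is available here. Step 3 of {\sc Search} follows the proof of the dual Sudakov inequality \cite{LT}. The estimator of $J$ in Theorem \ref{T3} combines interaction screening \cite{VMLC} with the pairwise elimination of nuisance functions \cite{LQ,YNL}.

\sect{Conclusion}

For linearly independent co-vectors and factors of bounded support, under the hypotheses of Theorem \ref{T3}, projection pursuit attains a one-dimensional rate in polynomial time. The result concerns complexity: our exponents are very large, and we report no simulations. Some dependence of the exponent on the constants is to be expected even for $k=1$, because a bounded variable can match any fixed number of Gaussian moments, and statistical query lower bounds then apply \cite{DKS}. We do not obtain accurate recovery for factors of unbounded support or for $k>d$.

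\sect{A. Reminders}

\begin{property}[Hermite expansion]\label{Pher}
There are symmetric tensors $H_j(z)$, polynomial in $z$, with $\langle H_j(z),v^{\otimes j}\rangle=h_j(v^\top z)$ for $|v|=1$. Let $Z$ be standard Gaussian, let $X$ be square integrable, and put $A_j=\E[XH_j(Z)^\top]$. Then $\sum_j|A_j^\top u|^2\le\E(u^\top X)^2$. Moreover, $\sum_{j\ge2}\|A_j\|_F^2$ is the squared $L^2$ distance from $\E[X|Z]$ to the affine functions of $Z$.
\end{property}

\begin{property}[{\cite[Theorem 4.1.1]{Tropp}}]\label{Pmat}
Let $M_l$ be $n_1\times n_2$ matrices with $\sum M_lM_l^\top\preceq\lambda I$ and $\sum M_l^\top M_l\preceq\lambda I$. For independent standard normal $\xi_l$, we have $\E\|\sum\xi_lM_l\|\le\sqrt{2\lambda\log(n_1+n_2)}$.
\end{property}

\begin{property}\label{Pshift}
If $Z$ is standard Gaussian and $E=-E$, then $\PP(Z\in z+E)\ge e^{-|z|^2/2}\PP(Z\in E)$.
\end{property}
Indeed, the left side equals $e^{-|z|^2/2}\E[1_E(Z)\cosh(z^\top Z)]$.

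\begin{property}[\cite{BEHW}]\label{Pvc}
Take $n\ge2$ independent observations from any law on $\R^D$. With probability at least $1-1/n$, every open half-space containing no observation has measure at most $CD\log n/n$, where $C$ is absolute.
\end{property}

We also use the {\it triangular coupling} of a random vector $X$ with a standard Gaussian vector $Z$. It sets $X_i=Q_i(Z_i)$, where $Q_i$ is the nondecreasing map that sends $N(0,1)$ to the conditional law of $X_i$ given $X_1,\dots,X_{i-1}$. Since $X_i$ is independent of $Z_j$ for $j>i$, the matrix $\E XZ^\top$ is triangular.

\sect{B. Study of the sample}

Assume $(H1)$--$(H4)$. The vector $(1,\Cov(Y)^{-1/2}(Y-\E Y),N)$ is an invertible linear image of $(1,X)$. Its second moment matrix is $I$, and the fourth moment of its norm is at most $CD^2$. By Chebyshev's inequality, except with probability $D^C/n$, the first batch gives
\begin{equation}\label{white}
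\tfrac12I\preceq\E\bX\bX^\top\preceq2I,\qquad\E|\bX|^4\le CD^2.
\end{equation}
We condition on that batch. In this appendix, in Lemmas \ref{Ledge}--\ref{Lcond} and in the proof of Theorem \ref{T2}, $a_i\in\R^D$ denotes the co-vector in the new coordinates, so that $a_i^\top\bX=Y_i$. Write
\[
\bX=b_0+\sum_{i=1}^kY_ib_i+\Omega N.
\]
Then $a_i^\top b_j=1_{i=j}$ for $0\le i,j\le k$. From (\ref{white}) and $(H3)$ we obtain
\begin{equation}\label{bessel}
|a_i|\le\sqrt2,\qquad\sum_{i=1}^kb_ib_i^\top\preceq2BI,\qquad|b_0|\le C\sqrt D.
\end{equation}
In particular $a_i\in\cK$ for every batch. H\"older's inequality $\|U\|_2^3\le\|U\|_1\|U\|_4^2$ and (\ref{white}) give
\begin{equation}\label{l1}
|u|\le CD\|u^\top\bX\|_1.
\end{equation}

Put $\nu=CD\log n/n$ and $\tau=\nu^{1/\alpha}$. Call $u$ {\it admissible} if $|u|\le2$ and $\PP(|u^\top\bX|>1)\le\nu$. Call a batch {\it regular} if every vector of its set $\cK$ is admissible, and if the sample means of $\omega_h$, $\omega_h\bX$ and $\omega_h\bX\bX^\top$ computed from it are within $n^{-1/4}$ of their expectations. The arguments of $\omega_h$ are fixed before the batch is drawn. By Property \ref{Pvc} and Chebyshev's inequality, a batch is therefore regular except with probability $D^Cn^{-1/2}$.

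\sect{C. Discussion of the hypotheses}

\subs{C.1.}{The product representation satisfies $(H1)$--$(H4)$}

Assume the hypotheses of Corollary \ref{C2}. The conditional law of $Y_i$ given $Y_{-i}$ has a density with respect to $\mu_i$ lying in $[e^{-2B},e^{2B}]$. The marginal law therefore has the same property. This gives $(H1)$ and $(H2)$ with a larger constant, and $(H4)$ is trivial.

For $(H3)$ we use the Hubbard--Stratonovich transformation. The matrix $\tilde J=J+2BI$ is positive definite. Let $U=\tilde JY+\tilde J^{1/2}Z$, with $Z$ standard Gaussian and independent of $Y$. By Bayes' formula, the $Y_i$ are independent given $U$, with laws proportional to $\exp(-By^2+U_iy)\mu_i(dy)$. Each event $|U_i|\le C$ has probability at least $1/2$. On that event, the conditional law gives mass at least $c$ to both $[\frac12,1]$ and $[-1,-\frac12]$. Hence $\Cov(Y)\succeq\E\Cov(Y|U)\succeq cI$. Corollary \ref{C2} thus follows from Theorem \ref{T2}.

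\subs{C.2.}{The exceptional subspace in Theorem \ref{T1}}

Let $\beta=\sigma/2$ and $X=\sqrt{(1-\beta^2)d}\,U+\beta Z$, where $U$ is uniform on $\{\pm e_1,\dots,\pm e_d\}$ and $Z$ is an independent standard Gaussian vector. Then $X$ is standardised. Its entropy is at least that of $\beta Z$, so $K(f,g)\le d\log(1/\beta)$. For all $u\in\{\pm d^{-1/2}\}^d$, we have $\|u^\top X\|_q\le1+\beta\|\xi\|_q\le\sigma\|\xi\|_q$ once the even integer $q$ is large. For $\delta<1/2$, no list of polynomial size approximates these $2^d$ thin vectors within $\delta$.

\sect{D. Proofs}

Theorems \ref{T1} and \ref{T2} both rest on the following statement.

\begin{proposition}\label{Pmain}
Let $X\in\R^D$ satisfy $\E XX^\top\preceq2I$, and suppose that $\chi$ is even or that $\E X=0$. Let $F$ be a subspace with $\|\hat P-P_F\|_F\le\sqrt\theta$. Suppose that $X$ can be coupled with a standard Gaussian vector $Z$ so that, with $A=\E XZ^\top$:

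\noindent (i) the range of $A$ lies in $F$, and $|A^\top u|\ge\rho|u|$ on a subspace of $F$ of codimension at most $\theta\kappa$ in $F$;

\noindent (ii) $\E[X|Z]$ is within $L^2$ distance $\sqrt\kappa$ of an affine function of $Z$.

\noindent Then, with $D^C$ observations and probability at least $1-D^{-10}$, {\sc Search} returns $(L,\cL)$ such that $\dim L\le\delta\kappa$ and $\min_{z\in\cL}|P_{L^\perp}\hat Pu-z|\le\delta$ for all $(\chi,\sigma)$-thin $u$ with $|u|\le2$.
\end{proposition}

\pf{Proposition \ref{Pmain}}
{\it Normalising the coupling.} Let $F'$ be spanned by the left singular vectors of $A$ with singular value at least $\rho$. By (i), its codimension in $F$ is at most $\theta\kappa$. With $A^+$ the pseudo-inverse, $\Gamma=\rho A^+P_{F'}$ is a contraction. Put
\[
Z'=\Gamma^\top Z+(I-\Gamma^\top\Gamma)^{1/2}Z'',
\]
where $Z''$ is a new independent standard Gaussian vector. Then $Z'$ is standard Gaussian in $\R^D$ and $\E XZ'^\top=\rho P_{F'}$. We have $\E[X|Z']=\E[\E[X|Z]\,|Z']$, and conditioning on $Z'$ sends affine functions of $Z$ to affine functions of $Z'$. Thus (ii) holds for $Z'$. Replacing $Z$ by $Z'$, Property \ref{Pher} gives
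\[
A_1=\rho P_{F'},\qquad\|A_j\|\le\sqrt2,\quad\|A_j\|_F\le\sqrt\kappa\quad(j\ge2).
\]

{\it Feasibility.} The nonnegative univariate polynomial $\chi''$ is a sum of squares. Sums of squares of bounded degree form a closed convex cone. Hence
\[
\chi(x)-\chi(y)-\chi'(y)(x-y)=(x-y)^2\int_0^1(1-t)\chi''(y+t(x-y))\,dt
\]
is a sum of squares. Substitute $x=u^\top X'$ and $y=\sigma v^\top Z$, and take expectations. We obtain a sum of squares in $(u,v)$ of degree at most $q$. Modulo $|v|^2-1$, it equals
\begin{equation}\label{pop}
\E\chi(u^\top X')-\E\chi(\sigma\xi)+\sigma\gamma_1-\sum_{j=0}^{q-1}\gamma_j\,u^\top A_j'v^{\otimes j},\qquad A_j'=\E[X'H_j(Z)^\top].
\end{equation}
Choose $T_1=P_{F'}-\hat P$ and $T_j=\gamma_jA_j/(\rho\gamma_1)$ for $j\ge2$. These matrices satisfy (\ref{norms}). We have $\gamma_0A_0=0$ by hypothesis, and $\sigma/\rho=\theta$. Therefore (\ref{sos}) equals (\ref{pop}) divided by $\rho\gamma_1$, plus $\theta6^{-q/2}|{\bf m}|^2$, plus an error polynomial that comes from $A_j-A_j'$ and from $\hat M(u)-\E\chi(u^\top X')$.

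Since $\PP(|X|>r_0)\le2D/r_0^2$, H\"older's inequality with exponents $2,4,4$ gives $\|A_j-A_j'\|_F\le D^Cr_0^{-1/2}$. Since $|X'|\le r_0$, Chebyshev's inequality controls the coefficients of $\hat M$. So, when $r_0$ and then the sample size are large powers of $D$, the absolute coefficients of each of these errors have a sum below any prescribed constant, with probability at least $1-D^{-11}$. The error polynomial can then be written ${\bf m}^\top\Delta{\bf m}$ with $\|\Delta\|\le\theta6^{-q/2}/2$. This proves feasibility.

{\it Consequence of any feasible point.} From now on the $T_j$ are the matrices actually computed. As $\chi$ is bounded below, $\E\chi(u^\top X')\le\E\chi(u^\top X)+C\PP(|X|>r_0)$. With the choices above, the first term of (\ref{sos}) is thus at most $\theta$ for all thin $u$ with $|u|\le2$. For such $u$ and $|v|=1$, we also have $|{\bf m}|^2\le(1+|u|^2+|v|^2)^{q/2}\le6^{q/2}$. Nonnegativity of (\ref{sos}) gives
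\begin{equation}\label{key}
u^\top\hat Pv\le3\theta+\sum_{j=1}^{q-1}|u^\top T_jv^{\otimes j}|.
\end{equation}

{\it The subspace $L$.} We have $\dim L_1\le3600\,\theta\kappa/\delta^2\le\delta\kappa/2$. For $j\ge2$, both matrices displayed in Step 2 have trace $\|T_j\|_F^2\le\Lambda^2\kappa$. Hence the ranks of $\Pi_j$ and $\Pi_j'$, and the trace of $\Theta_j$, are at most $\Lambda^2\kappa/\lambda$. It follows that $\dim L_j\le\delta\kappa/(2q)$, and so $\dim L\le\delta\kappa$.

Let $v\perp L$ be a unit vector. Then $\Pi_jv=0$ and $|\Pi_j'v^{\otimes(j-1)}|^2\le v^\top\Theta_jv\le\eta^2$. For $|u|\le2$ we have $\|M_j(u)\|_F\le2\Lambda$, and therefore
\begin{equation}\label{clip}
|u^\top T_1v|\le\delta/10,\qquad|u^\top T_jv^{\otimes j}|\le|\tilde M_j(u)^\top v|+2\Lambda\eta\quad(j\ge2).
\end{equation}

{\it The list.} Consider the seminorm $\cN(u)=\max_{j\ge2}\|\tilde M_j(u)\|$, which is at most $\Lambda|u|$. By construction, the matrices $\tilde M_j(e_l)$, $l\le D$, satisfy the hypotheses of Property \ref{Pmat}. For $C_1$ large, a vector $w$ of Step 3 thus satisfies $\cN(w)\le\eta$ with probability at least $1/2$. By Property \ref{Pshift},
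\[
\PP(\cN(w-u)\le\eta)\ge\tfrac12D^{-2C_1}\qquad(|u|\le2).
\]
The ball of radius $2$ has an $\eta/\Lambda$-net with at most $e^{CD}$ points. Take a union bound over this net, with $C_2$ large. With probability at least $1-D^{-11}$, every $u$ in the ball satisfies $\cN(w-u)\le2\eta$ for some draw $w$.

Fix such a pair, with $u$ thin. By Weyl's inequality, $\tilde M_j(u)$ has at least as many singular values above $\eta$ as $\tilde M_j(w)$ has above $3\eta$. Since $\|\tilde M_j(u)\|_F\le2\Lambda$, we get $\dim E_w\le4q\Lambda^2/\eta^2$, so this draw is retained. For a unit vector $v\perp L+E_w$ we have $|\tilde M_j(u)^\top v|\le5\eta$. Then (\ref{key}) and (\ref{clip}) give
\[
u^\top\hat Pv\le3\theta+\delta/10+q(5+2\Lambda)\eta\le\delta/2.
\]
Hence $P_{L^\perp}\hat Pu$ is within $\delta/2$ of a point of $P_{L^\perp}E_w$ of norm at most $2$. It is therefore within $\delta$ of the list.\qed

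\pf{Theorem \ref{T1}}
We use the triangular coupling, and denote differential entropy by ${\rm h}$. Suppose that a nondecreasing map $Q$ sends the normal density $\varphi$ to a density $p$ of finite variance and entropy. Then $p(Q)Q'=\varphi$ almost everywhere, so
\[
\E[\xi Q(\xi)]=\int\varphi\,dQ\ge\E Q'(\xi)\ge\exp\E\log Q'(\xi)=\exp({\rm h}(p)-{\rm h}(\xi)).
\]
Apply this to the conditional laws and use Jensen's inequality once more. The triangular matrix $A=\E XZ^\top$ satisfies $\log A_{ii}\ge{\rm h}(X_i|X_1,\dots,X_{i-1})-{\rm h}(\xi)$. Summing gives $\log\det A\ge-K(f,g)$.

Both vectors have covariance $I$, so the singular values $s_l$ of $A$ are at most $1$. Thus $\sum_l\log(1/s_l)\le\kappa$, and at most $\theta\kappa$ of them are below $\rho=e^{-1/\theta}$. Moreover,
\[
\E\big|\E[X|Z]-AZ\big|^2\le\E|X-AZ|^2=\sum_l(1-s_l^2)\le2\kappa.
\]
Apply Proposition \ref{Pmain} with $D=d$, $\hat P=P_F=I$, and with $2\kappa$ and $\delta/2$ in place of $\kappa$ and $\delta$. The number $\sigma=\theta\rho$ depends only on $\delta$.\qed

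\pf{Corollary \ref{C1}}
The density $g$ minimises $K(f,\cdot)$ among Gaussian densities, so $K(f,g)\le K(f,g_0)\le k\log B$. Apply Theorem \ref{T1} with $\kappa=k\log B$, $\delta=\varepsilon^3/(4B\log B)$ and $\chi(t)=t^q$, where the even integer $q$ is so large that all the $a_i$ are thin. We have $\sum_i|P_La_i|^2\le B\delta\kappa$. Hence at most $\varepsilon k$ indices have $|P_La_i|>\varepsilon/2$, and the other $a_i$ are within $\varepsilon$ of the list. Since $k\le Bd$, we may merge the lists for all possible values of $k$.\qed

\medskip
In the next four lemmas we assume $(H1)$--$(H4)$ and (\ref{white}). The batches are regular, and $n\ge D^{C_0}$ with $C_0$ large. We write $\cF_i$ for the $\sigma$-field generated by $(Y_{-i},N)$.

\begin{lemma}\label{Ledge}
Let $|u|\le2$. Write $u^\top\bX=c_iY_i+U_i$, where $c_i=u^\top b_i$ and $U_i$ is $\cF_i$-measurable. Put $V_i=(|U_i|+|c_i|-1)_+$. Then
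\[
\E\min(V_i,1)^\alpha\le C\,\PP(|u^\top\bX|>1),\qquad|u^\top\bX-Y_i|\le2(1-c_i)_++V_i.
\]
\end{lemma}

\pf{Lemma \ref{Ledge}}
By (\ref{bessel}), $|c_i|\le\sqrt{8B}$. Condition on $\cF_i$ and suppose that $V_i>0$. Let $t=\min(V_i,1)/(2\sqrt{8B})$, and choose $\epsilon=\pm1$ with $\epsilon c_iU_i\ge0$. If $\epsilon Y_i\ge1-t$, then $|u^\top\bX|\ge|U_i|+|c_i|(1-t)>1$. By $(H1)$ and $(H2)$, this event has conditional probability at least $t^\alpha/B^2$. This proves the first inequality. The second follows from $|U_i|\le1-c_i+V_i$.\qed

\begin{lemma}\label{Lref}
There is $\delta_0=\delta_0(B,\alpha)\in(0,1/2)$ with the following property. If $|u'|\le2$, $\PP(|u'^\top\bX|>1)\le\delta_0$ and $u'^\top b_i\ge1-\delta_0$, then {\sc Refine}$(u')$ returns an admissible vector within $CD\tau$ of $a_i$. The same holds with $(-a_i,-b_i)$ in place of $(a_i,b_i)$.
\end{lemma}

\pf{Lemma \ref{Lref}}
For an integrable variable $\zeta$, define its margin as $\E[\zeta Y_i]-\E|\E[\zeta|\cF_i]|$. This functional is $2$-Lipschitz on $L^1$. With $h=1/(2B)$, put
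\[
\zeta_\pm=\frac{\omega_h(\pm Y_i)}{\E\omega_h(\pm Y_i)},\qquad\zeta^0=\zeta_+-\zeta_-.
\]
The denominators are at least $c$ by $(H2)$. Clearly $\E[\zeta^0Y_i]\ge2(1-h)$. By $(H1)$, the variables $\E[\zeta_\pm|\cF_i]$ are at least $1/B$, and both have mean $1$. Hence $\E|\E[\zeta^0|\cF_i]|\le2-2/B$, and the margin of $\zeta^0$ is at least $1/B$.

Lemma \ref{Ledge} gives $\E\min(1,|u'^\top\bX-Y_i|)\le C\delta_0^{1/\alpha}$. The function $\omega_h$ is bounded and Lipschitz. So, for $\delta_0$ small, the weight $\zeta$ used by {\sc Refine} satisfies $|\zeta|\le C$ and has margin at least $1/(2B)$.

Let $u$ be the output, which is admissible. Put $e=|u-a_i|$ and $t=1-c_i$, with the notation of Lemma \ref{Ledge} for $u$. Since $a_i\in\cK$, optimality of $u$ and regularity of the batch give
\[
-Cn^{-1/4}e\le\E[\zeta(u^\top\bX-Y_i)]=-t\,\E[\zeta Y_i]+\E\big[\E[\zeta|\cF_i]\,U_i\big].
\]
Using $|U_i|\le t+V_i$ and the margin, we obtain $t\le C(\E V_i+n^{-1/4}e)$.

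Next, $|t|\le Ce$ and $V_i\le|u^\top\bX-Y_i|+2|t|$, so $\|V_i\|_2\le Ce$. By Lemma \ref{Ledge},
\[
\E V_i\le\E\min(V_i,1)+\|V_i\|_2\,\PP(V_i>1)^{1/2}\le C\tau+C\sqrt\nu\,e.
\]
The second inequality of that lemma and (\ref{l1}) now yield
\[
e\le CD(2t_++\E V_i)\le CD\tau+CD(\sqrt\nu+n^{-1/4})e.
\]
The last term is at most $e/2$, which proves the claim. The hypotheses are invariant under $Y_i\mapsto-Y_i$, which gives the other sign.\qed

\begin{lemma}\label{Ltest}
Let $h_0$ be small enough and let $u$ be admissible. If $u$ is within $CD\tau$ of $\pm a_i$ for some $i\ge1$, then {\sc Test} accepts $u$. If {\sc Test} accepts $u$, then $|u^\top b_i|\ge1-\delta_0$ for some $i\ge1$.
\end{lemma}

\pf{Lemma \ref{Ltest}}
Let $\pi_\pm$ and $G_\pm$ be the expectations of $\hat\pi_\pm$ and $\hat G_\pm$. Take first $u=a_i$. By $(H2)$, $\pi_\pm\ge\pi_0$. If $w\perp b_i$, then $w^\top\bX$ is $\cF_i$-measurable, and $(H1)$ gives
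\[
w^\top G_\pm w\ge B^{-1}\pi_\pm\E(w^\top\bX)^2\ge\pi_\pm|w|^2/(2B).
\]
So the second smallest eigenvalue of $G_\pm$ is at least $\pi_\pm/(2B)$. Moving $u$ by $CD\tau$ changes $\pi_\pm$ and $G_\pm$ by at most $CD^2\tau/h$. This quantity and the sampling error are negligible compared with $\pi_0$ for $C_0$ large. The first claim follows.

Now suppose that $u$ is accepted. Then $\pi_\pm\ge\pi_0/4$, and the second smallest eigenvalue of $G_\pm$ is at least $\pi_\pm/(8B)$. Put $c_j=u^\top b_j$ for $0\le j\le k$, and $\cE=\{u^\top\bX\ge1-h\}$.

We first show that at most one $j\ge1$ has $|c_j|\ge\sqrt h$. For such a $j$, let $\epsilon_j$ be the sign of $c_j$. On $\cE$ we have $|c_j|(1-\epsilon_jY_j)\le h+V_j$. By Lemma \ref{Ledge}, $\PP(V_j>h)\le C\nu h^{-\alpha}$. Therefore
\[
\E\big[\omega_h(u^\top\bX)(1-\epsilon_jY_j)^2\big]\le4h\pi_++C\nu h^{-\alpha}\le5h\pi_+.
\]
If there were two such indices, the two vectors $a_0-\epsilon_ja_j$ would span a plane. By (\ref{bessel}), we would have $w^\top G_+w\le20Bh\pi_+|w|^2$ on this plane. That is impossible when $h<1/(160B^2)$.

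We next show that $\sum_{j\ge1}|c_j|$ is at least $1-2\sqrt h$. Write $u^\top\bX=c_0+\sum_{j\ge1}c_jY_j+r\xi$, where $r=R|\Omega^\top u|$ and $\xi$ is independent of $(Y,r)$. By the Cauchy--Schwarz inequality,
\[
\PP(\xi\ge x)=\E[1_{\xi>x+1}\exp(\xi-\tfrac12)]\le\sqrt{3\PP(\xi>x+1)}.
\]
Conditioning on $(Y,r)$, we deduce $\PP(\cE,\ r\ge h)\le\sqrt{3\nu}$. On the other hand,
\[
\PP(\cE)\ge\pi_0/4>\sqrt{3\nu}+\PP(|\xi|>h^{-1/2})
\]
for $h_0$ small and $C_0$ large. So $\cE$ contains outcomes with $|r\xi|\le\sqrt h$, and hence $c_0+\sum_{j\ge1}|c_j|\ge1-2\sqrt h$. The same argument for $-u$ gives this inequality with $-c_0$ in place of $c_0$. Averaging the two proves the assertion.

Together, the two assertions give an index $i\ge1$ with $|c_i|\ge1-(k+2)\sqrt h\ge1-\delta_0$.\qed

\begin{lemma}\label{Lcond}
For every $\theta\in(0,1)$ there is $\rho=\rho(\theta,B,\alpha)\in(0,1)$ with the following property. Let $S\subset\{1,\dots,k\}$, with $k'=k-|S|\ge1$, and let $F$ be the orthogonal complement of $\{a_j:j\in\{0\}\cup S\}$. Then $\bX$ satisfies (i) and (ii) of Proposition \ref{Pmain} with $\kappa=2Bk'$.
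\end{lemma}

\pf{Lemma \ref{Lcond}}
Let $Y^*=(Y_i)_{i\notin S}$. Generate $Y^*$ by the triangular coupling of its conditional law given $Y_S$, from a standard Gaussian vector $Z^*$ independent of $Y_S$. Take $(R,Z_0)$ independent of these variables, and put $Z=(Z^*,Z_0)$.

The matrix $\Gamma=\E Y^*Z^{*\top}$ is triangular. By $(H1)$ and $(H2)$, every conditional law used gives mass at least $c$ to both $[\frac12,1]$ and $[-1,-\frac12]$. Its nondecreasing map $Q$ thus satisfies $Q(t)-Q(-t)\ge1$ for $t\ge C$. Consequently
\[
\E[\xi Q(\xi)]=\E[\xi_+(Q(\xi)-Q(-\xi))]\ge c,
\]
and $\det\Gamma\ge c^{k'}$.

Let $\Sigma=\Cov(Y^*)$. Hadamard's inequality gives $\det\Sigma\le1$. So the contraction $\Sigma^{-1/2}\Gamma$ has determinant at least $c^{k'}$, and at most $\theta k'$ of its singular values are below $\rho_0=c^{1/\theta}$. In other words, $|\Gamma^\top x|^2\ge\rho_0^2\,x^\top\Sigma x$ on a subspace of codimension at most $\theta k'$.

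Put $A=\E\bX Z^\top$. Its range lies in $F$, because $Y_S$ is independent of $Z$. For $u\in F$, let $x=(u^\top b_i)_{i\notin S}$. Then
\[
|A^\top u|^2=|\Gamma^\top x|^2+(\E R)^2|\Omega^\top u|^2,
\]
and $\E R\ge B^{-1/2}$ by $(H4)$ and H\"older's inequality. There is $w\in F^\perp$ such that $(u-w)^\top\bX=x^\top(Y^*-\E Y^*)+u^\top\Omega N$. Hence
\[
|u|^2\le|u-w|^2\le2\big(x^\top\Sigma x+|\Omega^\top u|^2\big).
\]
This proves (i) with $\rho=\min(\rho_0,B^{-1/2})/2$.

Finally, $\E[Y_S|Z]$ is constant and $\E[N|Z]=(\E R)Z_0$. So $\E[\bX|Z]$ differs from an affine function by $\sum_{i\notin S}\E[Y_i|Z]\,b_i$. By (\ref{bessel}), this vector has squared norm at most $2Bk'$, which proves (ii).\qed

\pf{Theorem \ref{T2}}
We choose the parameters in the following order. First $\delta_0$ and $h_0$ come from Lemmas \ref{Lref} and \ref{Ltest}. Then $\delta$ is taken small in terms of $\delta_0$ and $B$, which fixes $\theta$. Lemma \ref{Lcond} gives $\rho$, and $\sigma=\theta\rho$. We take $\chi(t)=t^q$, with $q$ even and $\sigma\|\xi\|_q\ge1$, so that all the $a_i$ are thin.

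The number of batches is now bounded by a power of $D$ that does not depend on $n$. We can therefore choose $n$, a power of $D$, so large that the following hold together with probability at least $0.99$: the bounds (\ref{white}) are satisfied, all batches are regular, and in each pass the call of {\sc Search} considered below succeeds. The passes use at most $m/2$ observations if $m\ge D^C$.

{\it Nothing false is stored.} Every output of {\sc Refine} is admissible. If it is accepted, Lemmas \ref{Ltest} and \ref{Lref} show that its own refinement is within $CD\tau$ of some $\pm a_i$. For $i\ne j$ we have $(a_i\pm a_j)^\top b_i=1$, so $|a_i\pm a_j|\ge(2B)^{-1/2}$. The refinement is therefore stored exactly when the index $i$ is not yet represented. Errors do not accumulate from one pass to the next.

{\it Each pass finds a missing co-vector.} Let $S$ be the set of represented indices, and suppose that $k'=k-|S|\ge1$. Let $F$ be as in Lemma \ref{Lcond}. By biorthogonality and (\ref{bessel}), the matrix with columns $a_j$, $j\in\{0\}\cup S$, has smallest singular value at least $c/\sqrt D$. Hence $\|\hat P-P_F\|_F\le D^C\tau\le\sqrt\theta$. Proposition \ref{Pmain} thus applies to the call with $\kappa=2Bk'$.

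By (\ref{bessel}),
\[
\sum_{i\notin S}|P_Lb_i|^2\le2B\dim L\le4B^2\delta k'.
\]
Choose $i\notin S$ with $|P_Lb_i|\le2B\sqrt\delta$, and $z\in\cL$ with $|P_{L^\perp}\hat Pa_i-z|\le\delta$. The program defining $u'$ is feasible, since $a_i\in\cK$. Any solution satisfies $|P_{L^\perp}\hat P(u'-a_i)|\le3\delta$ and $|u'-a_i|\le4$. As $b_i\in F$,
\[
|u'^\top b_i-1|=|b_i^\top P_F(u'-a_i)|\le(4\sqrt\theta+3\delta)\sqrt{2B}+8B\sqrt\delta\le\delta_0.
\]
By Lemmas \ref{Lref} and \ref{Ltest}, the refinement of $u'$ is close to $a_i$ and is accepted. Lemma \ref{Lref} applies to it again, so $i$ is represented at the end of the pass.

The loop therefore stops with exactly $k$ vectors. Lemma \ref{Lref}, applied to the final batches of size $\lfloor m/4\rfloor$, gives the stated error.\qed

\pf{Theorem \ref{T3}}
Split the sample into four equal parts. Let $h\asymp m^{-1/(2s+1)}$, with $2/h$ an integer, and divide $[-1,1]$ into bins of length $h$. Each of the following four estimates uses its own part of the sample and holds with probability at least $0.98$.

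{\it The co-vectors.} Corollary \ref{C2}, with $\alpha=1$, gives $\hat\ell=(\hat\ell_i)$. After relabelling and changes of sign, $\hat\ell(X)-Y$ is an affine function of $(Y,N)$ whose coefficients are at most $D^C\log m/m$. Let $\hat Y$ be $\hat\ell(X)$ truncated to $[-1,1]^k$.

We record an elementary bound. Suppose that a variable with bounded density on $[-1,1]$ is perturbed by $\varepsilon$ in $L^2$. For any $t>0$, it leaves its bin with probability at most $Ct/h+\varepsilon^2/t^2$. With $t=(\varepsilon^2h)^{1/3}$, this is at most $C(\varepsilon/h)^{2/3}$. For $\varepsilon=D^C\log m/m$, and $m$ above a large power of $D$, we have
\begin{equation}\label{small}
(\varepsilon/h)^{2/3}\le h^s,\qquad D^Cm^{-1/2}\le h^s,\qquad kh^s\le c.
\end{equation}

{\it The Gaussian component.} Choose an affine map $\hat N:\R^d\to\R^{d-k}$ whose coordinates are empirically centred, orthonormal and orthogonal to the $\hat\ell_i$. The empirical Gram matrix of $(1,Y,N)$ is within $D^Cm^{-1/2}$ of the true one. The latter is block diagonal, and its inverse has norm at most $D^C$. Hence, after an orthogonal transformation of $N$, the affine function $\hat N(X)-N$ of $(Y,N)$ has coefficients at most $D^Cm^{-1/2}$.

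{\it The interactions.} Let $Y'$ be an independent copy of $Y$, let $W=Y-Y'$, and let $J_i$ be the $i$th column of $J$. Consider
\[
\mathcal R(x)=\E\exp(-\tfrac12W_i\,x^\top W)\quad\text{on}\quad\Big\{x:\ x_i=0,\ \sum_j|x_j|\le B\Big\}.
\]
Given $(Y_{-i},Y'_{-i})$, multiply the law of $(Y_i,Y_i')$ by the integrand at $x=J_i$. The result is proportional to
\[
\exp\big(\tfrac12(y+y')J_i^\top(Y+Y')\big)\,\mu_i(dy)\,\mu_i(dy'),
\]
which is symmetric in $(y,y')$. So the gradient of $\mathcal R$ in the free coordinates vanishes at $J_i$.

The Hessian of $\mathcal R$ is everywhere at least $c\,\E[W_i^2W_{-i}W_{-i}^\top]$. This matrix is at least $cI$, by $(H3)$ and because $W_i^2$ has conditional mean at least $c$. Form the empirical version of $\mathcal R$ from disjoint pairs of values of $\hat Y$. By Chebyshev's and Markov's inequalities, it is also $c$-strongly convex, and its gradient at $J_i$ is at most $D^Cm^{-1/2}$. Minimising for each $i$ and symmetrising gives $\hat J$ with $\|\hat J-J\|_F\le D^Cm^{-1/2}$.

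{\it The factors.} Conditioning on $Y_{-i}$ shows that, for every bin $\mathcal I$,
\[
\E\big[1_{Y_i\in\mathcal I}\exp(-Y_iJ_i^\top Y)\big]=z_i\mu_i(\mathcal I),
\]
where $z_i\in[e^{-B},e^B]$ does not depend on $\mathcal I$. The histogram of $Y_i$ with these bounded weights thus estimates $z_ip_i$ with expected $L^1$ error at most $C(h^s+(mh)^{-1/2})\le Ch^s$. By (\ref{small}), replacing $(Y,J)$ by $(\hat Y,\hat J)$ adds at most $Ch^s$. Normalise the resulting histogram, and then truncate its values to $[1/B,B]$, to obtain $\hat p_i$. By Markov's inequality, $\sum_i\int|\hat p_i-p_i|\le Ckh^s$.

{\it Assembling the estimate.} Let $p$ be the density of $Y$, and let $\hat p$ be the density on $[-1,1]^k$ proportional to $\exp(\frac12y^\top\hat Jy)\prod_i\hat p_i(y_i)$. Put $\Delta_i=|\hat p_i/p_i-1|(Y_i)$. Then $\E[\Delta_i|Y_{-i}]\le e^{2B}\int|\hat p_i-p_i|$. Removing one factor at a time by conditioning, we obtain
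\[
\E\Big|\prod_i\frac{\hat p_i}{p_i}(Y_i)-1\Big|\le\E\prod_i(1+\Delta_i)-1\le\prod_i\Big(1+e^{2B}\int|\hat p_i-p_i|\Big)-1\le Ckh^s.
\]
Together with the bound on $\hat J$, this gives $\int|\hat p-p|\le Ckh^s$.

Let $\psi$ be the product of $\hat p$ and the standard Gaussian density on $\R^{d-k}$. Define $\hat f$ as the density under which $(\hat\ell,\hat N)$ has density $\psi$. It has the form (\ref{prod}), after a large multiple of $\sum y_i^2$ is moved between the quadratic term and the factors.

In the coordinates $z=(Y,N)$, the estimate becomes $\psi(\Psi z)|\det\Psi|$, where $\Psi$ is the affine map $(Y,N)\mapsto(\hat\ell,\hat N)$. Under $\psi$, each of the first $k$ coordinates has a density bounded by $C$. By (\ref{small}), $\Psi$ moves one of them out of its bin with probability at most $Ckh^s$. Otherwise the histogram factors cancel, and
\[
\Big|\log\frac{\psi(\Psi z)|\det\Psi|}{\psi(z)}\Big|\le D^Cm^{-1/2}(1+|z|^2).
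\]
The $L^1$ distance between these two densities is twice the $\psi$-expectation of the positive part of one minus their ratio. It is therefore at most $Ckh^s$. The triangle inequality gives $\int|\hat f-f|\le Ckh^s$.\qed

\end{document}
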